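\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}

\title{A Converse to the Accounting Identity\\ for Algorithmic Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Elzayn and Goldin showed that the miscalibration and imbalance of a globally calibrated risk score add up to a ``total unfairness budget.'' Their identity is necessary but not sufficient: some allocations of the budget belong to no score. We determine exactly which allocations occur. For a binary outcome and an arbitrary protected attribute, the answer is given by one scalar differential equation. With $k$ groups the resulting test takes $O(k\log k)$ operations, and with two groups it has a closed form. For real-valued outcomes, we show that the budget is the mean-squared error times an average slope of group prevalence, and we find the best constants relating unfairness to accuracy. We then settle when the impossibility theorem of Kleinberg, Mullainathan and Raghavan extends to regression: with two groups, it does so if and only if group prevalence is strictly monotone in the outcome.
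\end{abstract}

\section{Introduction}

Risk scores guide decisions about credit, bail and medical care, and they are routinely audited for how they treat protected groups. Two common requirements are \emph{calibration within groups} and \emph{balance across groups}. When the outcome is binary and base rates differ, only a perfect predictor meets both \citep{kleinberg,chouldechova}. \citet{eg} recently made this conflict quantitative. For a globally calibrated score and two groups, they proved that weighted miscalibration and weighted imbalance sum to a \emph{total unfairness budget}, which for binary outcomes is proportional to mean-squared error.

A designer who knows the budget will want to know how it can be spent. The identity does not say. It is one linear equation, and some of its solutions correspond to no score, so a regulator who optimizes subject to the identity alone may set a target that no model can meet. Less is known for non-binary outcomes. There, Elzayn and Goldin bound the budget by a multiple of the root mean-squared error. They also give one sufficient condition for the impossibility theorem to survive and another for it to fail, with a gap between the two.

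We supply the missing constraint for binary outcomes and close the gap for non-binary ones. For a binary outcome:
\begin{itemize}[nosep]
\item We characterize all attainable combinations of accuracy, imbalance on each class, and net miscalibration (Proposition \ref{prop:main}). This strengthens the accounting identity to an equivalence.
\item The characterization holds for any protected attribute, including intersectional and continuous ones. Elzayn and Goldin leave the case of several groups open.
\item With finitely many groups the test is a single pass through a sorted list. With two groups, or with one balanced class, it has a closed form (Proposition \ref{prop:closed}).
\end{itemize}

\medskip
For a non-binary outcome:
\begin{itemize}[nosep]
\item The budget equals mean-squared error times a weighted average slope of group prevalence. This yields bounds that are linear in the error and have optimal constants (Proposition \ref{prop:slope}).
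\item With two groups, an imperfect score can be calibrated within groups and balanced if and only if group prevalence fails to be strictly monotone in the outcome (Proposition \ref{prop:dichotomy}). No regularity is assumed of the score.
\item An exact criterion also holds for several groups and finitely many outcome levels (Proposition \ref{prop:many}).
\end{itemize}

\subsection*{Related Work}

Our starting point is \citet{eg}, whose metrics we adopt. Earlier, \citet{pleiss} described the error rates compatible with exact calibration within groups. More recently, \citet[Theorem C.1]{smola} proved an approximate impossibility theorem for binary outcomes that is linear in the tolerances. Like the identity, it is a necessary condition. \citet{benger} study the best classifiers satisfying sufficiency that can be built from group-calibrated scores.

A globally calibrated score is a posterior mean, so the closest work on attainability is in information design. For finitely many types, \citet[Theorem 3]{doval} show that a profile of expected posterior means is attainable exactly when a suitable completely positive matrix exists. \citet[Proposition 1]{saeedi} give an explicit condition, mean-preserving contraction, for profiles that are comonotone with the outcome. They observe that it is not sufficient otherwise and that a simple general condition is lacking. For binary outcomes, Proposition \ref{prop:main} provides one. It needs no monotonicity, involves no search over matrices, and allows infinitely many types.

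Several of our tools are borrowed. We describe scores by integrated distribution functions, as in \citet{gentzkow}, and construct them with the theorem of \citet{strassen}. Cumulative calibration errors are a standard diagnostic \citep{arrieta}. The effect of pooling two types, which underlies Proposition \ref{prop:slope}, was computed by \citet{rayo}. The same sign argument explains why full disclosure is optimal under monotone likelihood ratios in \citet{saeedi}, who also build signals by pooling adjacent states.

Section \ref{sec:setting} fixes notation. Section \ref{sec:binary} states the converse to the identity, and Section \ref{sec:finite} works it out for finitely many groups. Section \ref{sec:nonbinary} treats non-binary outcomes, Section \ref{sec:classifiers} treats classifiers, and Section \ref{sec:limits} lists limitations. All proofs are in Appendix \ref{app:proofs}.

\section{Problem Setting and Definitions}\label{sec:setting}

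\subsection{Problem Setting}

An individual has a nonconstant outcome $Y\in\R$ with finite variance, and a protected attribute $G$ with values in any measurable space. We call the law of $(Y,G)$ the \emph{environment} and hold it fixed. A \emph{risk score} is any square-integrable $Z$ jointly distributed with $(Y,G)$. It is \emph{globally calibrated} if $\E[Y|Z]=Z$, and it is an \emph{oracle} if $\MSE(Z)=\E[(Y-Z)^2]$ is zero. We do not restrict the features from which $Z$ is computed. This matches the scope of the accounting identity, since every globally calibrated $Z$ is the Bayes predictor for the single feature $X=Z$.

We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

\subsection{Fairness Metrics}

\subsubsection*{Miscalibration and Imbalance}

For $G\in\{0,1\}$, let $\pi(y)=\Pp(G=1|Y=y)$ denote group prevalence. Net miscalibration and net imbalance are
\[
\delta_C=\E[\Cov(Y,G|Z)],\qquad \delta_B=\E[\Cov(Z,G|Y)].
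\]
Imbalance at outcome $y$ is $\delta_B(y)=\E[Z|Y=y,G=1]-\E[Z|Y=y,G=0]$. For discrete $Y$ we have $\delta_B=\sum_y\omega(y)\delta_B(y)$, where $\omega(y)=\Var(G|Y=y)\Pp(Y=y)$. For $Y\in\{0,1\}$ and globally calibrated $Z$, the accounting identity \citep[Proposition 1]{eg} is
\begin{equation}\label{eq:eg}
\omega(0)\delta_B(0)+\omega(1)\delta_B(1)+\delta_C=\MSE(Z)\,\big(\pi(1)-\pi(0)\big).
\end{equation}
Net measures let violations of opposite sign cancel, so we also use \emph{gross unfairness},
\[
U(Z)=\E\big|\Cov(Y,G|Z)\big|+\E\big|\Cov(Z,G|Y)\big|.
\]
For any $G$, a score is \emph{perfectly fair} if $\E[Y|Z,G]=Z$ and $\E[Z|Y,G]=\E[Z|Y]$. With two groups, this says that $Z$ is globally calibrated and $U(Z)=0$.

\subsubsection*{Score Profiles}

The \emph{profile} of a score is $S=\E[Z|Y,G]$, the average score in each outcome--group cell. When $Y$ is binary and $Z$ is globally calibrated, the profile determines every term of \eqref{eq:eg}, because $\MSE(Z)=\E[Y(1-S)]$ and $\delta_C=\E[(Y-S)G]$. With more than two groups, it determines these terms for every division of the groups into two blocks.

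For binary $Y$, a \emph{candidate profile} is any random variable $S=s(Y,G)$ with values in $[0,1]$. It is \emph{attainable} if it is the profile of a globally calibrated score.

\section{The Converse to the Accounting Identity}\label{sec:binary}

Throughout this section and the next, $Y\in\{0,1\}$ and $p=\Pp(Y=1)$. We begin by translating a proposed allocation of the budget into a profile.

\begin{lemma}\label{lem:translate}
Let $G\in\{0,1\}$, with all four cells of positive probability. Given numbers $(M,d_0,d_1,c)$, define $S=s(Y,G)$ by
\[
s(0,g)=\frac{M}{1-p}+(g-\pi(0))\,d_0,\qquad s(1,g)=1-\frac Mp+(g-\pi(1))\,d_1 .
\]
Then $\E[S]=\E[Y]$. A globally calibrated score has $(\MSE,\delta_B(0),\delta_B(1),\delta_C)=(M,d_0,d_1,c)$ if and only if these numbers satisfy \eqref{eq:eg} and the score has profile $S$.
\end{lemma}

It remains to decide which profiles are attainable. The answer depends only on the cumulative calibration error that $S$ would have if it were itself used as a score,
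\[
K(t)=\E\big[(Y-S)\,\one\{S\le t\}\big].
\]
Consider the equation
\begin{equation}\label{eq:ode}
H'(t)=K(t)+\frac{2H^+(t)}{t}+\frac{2H^-(t)}{1-t},\qquad 0<t<1 .
\end{equation}
A solution is a locally Lipschitz function satisfying \eqref{eq:ode} almost everywhere. Exactly one solution passes through each point of $(0,1)\times\R$.

\begin{prop}\label{prop:main}
Let $Y\in\{0,1\}$, let $G$ be arbitrary, and let $S$ be a candidate profile.
\begin{enumerate}[nosep,label=(\alph*)]
\item $S$ is attainable if and only if $\E[S]=\E[Y]$ and \eqref{eq:ode} has a solution with $H(0+)=H(1-)=0$.
\item Suppose $0<a\le S\le b<1$, and let $H$ be the solution with $H(a)=0$. Then $S$ is attainable if and only if
\[
\E[S]=\E[Y]\qquad\text{and}\qquad H(b)\le 0 .
\]
\end{enumerate}
\end{prop}

Together with Lemma \ref{lem:translate}, the proposition describes the whole feasible set of accuracy, imbalance and net miscalibration. If the cell averages lie in $(0,1)$, global calibration imposes the identity \eqref{eq:eg}, the inequality $H(b)\le0$, and nothing else. We make three remarks.

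First, equation \eqref{eq:ode} comes from an accounting identity that holds at every threshold. Let
\[
e_y(t)=\E\big[\one\{Y=y\}\big((t-Z)^+-(t-S)^+\big)\big]\ge0
\]
measure how much the scores in class $y$ spread across the threshold $t$ within cells. Every globally calibrated score with profile $S$ satisfies
\begin{equation}\label{eq:threshold}
\big(te_0-(1-t)e_1\big)'=K+2(e_0+e_1).
\end{equation}
So any calibration error of the profile must be offset by spread within cells. Equation \eqref{eq:ode} is the case in which at most one class is spread at each threshold. The main work in the proof is to show that this is always enough, and that it defines a genuine score.

Second, the identity \eqref{eq:eg} is the only constraint when the classes are well separated. Suppose $\E[S]=\E[Y]$ and no negative cell has a higher average score than any positive cell. Then $K\le0$, and the test in (b) is passed. The new constraint can fail only when some group's negatives outscore some group's positives.

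Third, the number of groups does not enter the test. Any attribute, however fine, is summarized by the one function $K$.

\section{Finitely Many Groups}\label{sec:finite}

Let $G$ take $k$ values and suppose $\E[S]=\E[Y]$. We may assume $0<S<1$. Indeed, calibration rules out a positive cell with average $0$ and a negative cell with average $1$. A cell with $S=Y$ must have $Z=Y$, which has no effect on calibration, so such a cell can be removed from the population.

Take $a=\min S$ and $b=\max S$ in Proposition \ref{prop:main}(b), and put $h=H^+/t^2-H^-/(1-t)^2$. This function has the same sign as $H$, and \eqref{eq:ode} becomes
\begin{equation}\label{eq:h}
h(a)=0,\qquad h'=\frac{K}{t^2}\ \text{ where } h\ge0,\qquad h'=\frac{K}{(1-t)^2}\ \text{ where } h\le0 .
\end{equation}
(The two formulas agree almost everywhere on $\{h=0\}$, since $K=H'=0$ almost everywhere there.) Between consecutive cell averages $K$ is constant. On each such interval $h$ is therefore monotone, changes sign at most once, and is affine in $1/t$ or $1/(1-t)$ on either side of the change. After sorting the cell averages, $O(k)$ arithmetic operations give the sign of $h(b)$. In two important cases the recursion can be eliminated.

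\begin{prop}\label{prop:closed}
Let $G$ take finitely many values, and suppose $0<S<1$ and $\E[S]=\E[Y]$.
\begin{enumerate}[nosep,label=(\alph*)]
\item With two groups, $S$ is attainable if and only if, for every $\tau\in(0,1)$,
\begin{align}
\E\Big[(Y-S)(\tau-S)\max\Big\{\frac{\tau}{S},\frac{1-\tau}{1-S}\Big\}\Big]&\le0,\label{eq:max}\\
\E\Big[(Y-S)(\tau-S)\min\Big\{\frac{\tau}{S},\frac{1-\tau}{1-S}\Big\}\Big]&\le0.\label{eq:min}
\end{align}
\item With any number of groups, if $s(0,g)$ does not depend on $g$, then $S$ is attainable if and only if $\E[Y/S]\le1$.
\end{enumerate}
\end{prop}

Replacing $(Y,S)$ by $(1-Y,1-S)$ gives the version of (b) for a balanced positive class.

\medskip
\textbf{Example: An Allocation That No Score Attains.}
Let $p=1/2$, $\pi(1)=1/2$ and $\pi(0)=1/4$. The error $M$ of an imperfect calibrated score lies in $(0,1/4]$. Suppose a regulator requires $\delta_B(0)=\delta_C=0$ and places the whole budget on the positive class. The identity gives $\delta_B(1)=2M$. The cell averages are then $2M$ in the negative class and $1-3M$ and $1-M$ in the positive class. All of these lie in $(0,1)$, so the identity raises no objection at any $M$. By Proposition \ref{prop:closed}(b), however, the target can be met exactly when
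\[
\frac1{1-3M}+\frac1{1-M}\le4,\qquad\text{that is,}\qquad M\le\frac{3-\sqrt3}{6}\approx0.211 .
\]
Accuracy thus limits how the budget can be divided, as well as setting its size.

\section{Prediction Tasks with Non-Binary Outcomes}\label{sec:nonbinary}

Now let $Y$ be real-valued, and let $G\in\{0,1\}$ until Section \ref{sec:many}. Define the slope of group prevalence between two outcomes by
\[
D(y,y')=\frac{\pi(y)-\pi(y')}{y-y'}\quad(y\ne y'),\qquad D(y,y)=0 .
\]
For independent copies $Y_1,Y_2$ of $Y$, let $\lambda_-$ and $\lambda_+$ be the essential infimum and supremum of $D(Y_1,Y_2)$ on $\{Y_1\ne Y_2\}$. They depend only on the environment and may be infinite.

\begin{prop}\label{prop:slope}
Let $Z$ be globally calibrated and not an oracle. Let $Y'$ be such that $Y$ and $Y'$ are independent and identically distributed given $Z$. Then
\begin{equation}\label{eq:slope}
\delta_B+\delta_C=\MSE(Z)\cdot\frac{\E\big[(Y-Y')^2D(Y,Y')\big]}{\E\big[(Y-Y')^2\big]} .
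\end{equation}
In every environment, as $Z$ ranges over all such scores,
\[
\inf_Z\frac{\delta_B+\delta_C}{\MSE(Z)}=\lambda_-,\qquad
\sup_Z\frac{\delta_B+\delta_C}{\MSE(Z)}=\lambda_+,\qquad
\inf_Z\frac{U(Z)}{\MSE(Z)}=\max\{\lambda_-,-\lambda_+,0\}.
\]
\end{prop}

A binary outcome has only one slope, $\pi(1)-\pi(0)$, and \eqref{eq:slope} reduces to \eqref{eq:eg}. In general, \citet[Proposition 3]{eg} bound $|\delta_B+\delta_C|$ by $\sqrt{\Var(\pi(Y))\MSE(Z)}$. When $\pi$ is Lipschitz, Proposition \ref{prop:slope} improves the order from $\sqrt{\MSE}$ to $\MSE$. When the slopes have one sign and are bounded away from zero, it also gives a lower bound of order $\MSE$.

\subsection{Necessary and Sufficient Condition for Impossibility}

Call $\pi$ \emph{essentially strictly monotone} if it is strictly increasing, or strictly decreasing, on a Borel set that contains $Y$ with probability one. This is the strict monotone likelihood ratio property for the outcome distributions of the two groups.

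\begin{prop}\label{prop:dichotomy}
Every perfectly fair score is an oracle if and only if $\pi$ is essentially strictly monotone.
\end{prop}

For binary $Y$ the condition says that base rates differ, and we recover the theorem of \citet{kleinberg}. If the outcome is normal within each group and the means differ, the impossibility theorem holds exactly when the variances are equal. \citet[Proposition 5]{eg} obtain impossibility from weak monotonicity of a nonconstant $\pi$, assuming that $y\mapsto\E[Z|Y=y]$ is $1$-Lipschitz. Proposition \ref{prop:dichotomy} shows that no assumption on the score is needed under strict monotonicity, and that one is needed in every other environment.

To illustrate the possibility side, take $84$ people with outcomes $0,1,2$. Group $1$ has $7,21,14$ people at these levels, and group $0$ has $21,7,14$, so $\pi=(1/4,3/4,1/2)$. Assign scores as follows.
\begin{itemize}[nosep]
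\item Score $1/2$ goes to one person at each of the levels $0$ and $1$ in group $1$, and to three people at each of these levels in group $0$.
\item Score $3/2$ goes to four people at each of the levels $1$ and $2$ in each group.
\item Everyone else is scored correctly.
\end{itemize}
This score is calibrated within groups. In both groups, its averages at the three levels are $1/14$, $15/14$ and $13/7$, so it is perfectly fair. The group means of $Y$ are $7/6$ and $5/6$. The sufficient condition of \citet[Proposition 4]{eg} cannot apply here. It makes $\pi(Y)$ a function of the features, and since $\pi$ is one-to-one, their score would be an oracle.

\subsection{More Than Two Groups}\label{sec:many}

Write $\pi_g(y)=\Pp(G=g|Y=y)$.

\begin{prop}\label{prop:many}
Let $Y$ and $G$ take finitely many values, with every cell of positive probability. Every perfectly fair score is an oracle if and only if there are strictly increasing functions $\varphi_g$ on the support of $Y$ such that
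\begin{equation}\label{eq:cert}
\sum_g\pi_g(y)\,\varphi_g(y)=0\qquad\text{for every }y .
\end{equation}
\end{prop}

With two groups and strictly increasing $\pi$, one can take $\varphi_g=\pi-g$. In general the condition can be checked by linear programming.

\section{Application to Classifiers}\label{sec:classifiers}

Return to binary $Y$ and arbitrary $G$. Following \citet{eg}, we associate with a classifier $\widehat Y\in\{0,1\}$ the globally calibrated score $Z_{\widehat Y}=\Pp(Y=1|\widehat Y)$. The converse to the identity is simpler for these scores.

\begin{prop}\label{prop:classifier}
Let $S$ be a candidate profile with essential infimum $a$ and essential supremum $b$. It is the profile of $Z_{\widehat Y}$ for some classifier $\widehat Y$ if and only if
\[
\E[S]=p\qquad\text{and}\qquad(p-a)(b-p)\le\Cov(Y,S).
\]
\end{prop}

Classifiers attain fewer profiles than risk scores do. Take four cells of equal size, with averages $0.1$ and $0.5$ in the negative class and $0.5$ and $0.9$ in the positive class. Here $K\le0$, so a risk score attains the profile. No classifier does, because $(p-a)(b-p)=0.16$ and $\Cov(Y,S)=0.1$.

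\section{Limitations}\label{sec:limits}

First, attainability is taken over all possible features. Our necessary conditions apply to every globally calibrated model, but the scores we construct may need information that a given data set lacks. Second, for binary outcomes we characterize net miscalibration and not its distribution across score levels. Third, for non-binary outcomes we do not describe all attainable profiles, and the perfectly fair scores we construct may have small error. With more than two groups, our criterion for such outcomes covers only finitely many levels. Finally, all results concern population quantities, and we do not address estimation.

\appendix
\section{Proofs}\label{app:proofs}

We use two classical results.

\emph{Strassen's theorem} \citep{strassen}. Let $\mu,\nu$ be finite measures on $[0,1]$ with the same mass and first moment, and suppose $\int(t-z)^+\mu(dz)\le\int(t-z)^+\nu(dz)$ for all $t$. Then there is a probability kernel $Q$ with $\mu Q=\nu$ and $\int z\,Q(x,dz)=x$ for $\mu$-almost every $x$.

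\emph{Stiemke's lemma} \citep{stiemke}. If a linear subspace of $\R^m$ contains no vector with all coordinates positive, then it is orthogonal to a nonzero vector with nonnegative coordinates.

\begin{proof}[Proof of Lemma \ref{lem:translate}]
Since $\E[G-\pi(Y)|Y]=0$, we have $\E[S]=M+(p-M)=p$. Global calibration gives $\E[Z]=p$ and $\E[YZ]=\E[Z^2]$, so
\[
\MSE(Z)=\E[Y(1-Z)]=\E[(1-Y)Z].
\]
The class averages of $Z$ are therefore $\MSE(Z)/(1-p)$ and $1-\MSE(Z)/p$. The two cell averages in class $y$ determine, and are determined by, the class average and the difference $\delta_B(y)$. Hence $Z$ has profile $S$ exactly when $(\MSE,\delta_B(0),\delta_B(1))=(M,d_0,d_1)$. In that case $\delta_C=c$ exactly when the four numbers satisfy \eqref{eq:eg}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
An attainable profile has $\E[S]=\E[Z]=\E[Y]$, so we assume $\E[S]=\E[Y]$ throughout. Then $K=0$ outside $[0,1)$, and $K(t)=-\E[(Y-S)\one\{S>t\}]$. The two expressions for $K$ give
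\begin{equation}\label{eq:Kbound}
K(t)\ge-t\qquad\text{and}\qquad K(t)\ge-(1-t)\qquad(0<t<1).
\end{equation}

\medskip\noindent\textbf{(i) Integrated distribution functions.}
For a random variable $V\in[0,1]$, $y\in\{0,1\}$ and $t\in\R$, put $F^V_y(t)=\E[\one\{Y=y\}(t-V)^+]$. This function is convex, and its second derivative is the measure $\Pp(Y=y,V\in\cdot\,)$. For a pair $u=(u_0,u_1)$ of locally Lipschitz functions on an open interval, define
\[
\mathcal Lu=\big(tu_0-(1-t)u_1\big)'-2(u_0+u_1)=tu_0'-(1-t)u_1'-u_0-u_1 .
\]
In the sense of distributions,
\begin{equation}\label{eq:Lprime}
(\mathcal Lu)'=t\,u_0''-(1-t)\,u_1''.
\end{equation}
Because $t(1-Y)-(1-t)Y-(t-V)=V-Y$, we also have
\begin{equation}\label{eq:LF}
\mathcal LF^V(t)=-\E[(Y-V)\one\{V\le t\}]\qquad\text{for almost every }t.
\end{equation}

\medskip\noindent\textbf{(ii) Properties of the equation.}
Write \eqref{eq:ode} as $H'=K+\Phi(t,H)$, where
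\[
\Phi(t,x)=\max\Big\{\frac{2x}t,\,-\frac{2x}{1-t}\Big\}.
\]
The function $K$ is bounded, and $\Phi$ is Lipschitz in $x$, uniformly for $t$ in compact subsets of $(0,1)$. So each initial value has a unique solution on $(0,1)$.

Let $H$ be a solution, and let $\bar H$ be locally Lipschitz with $\bar H'\ge K+\Phi(t,\bar H)$. Then $(\bar H-H)'\ge\gamma\,(\bar H-H)$, where $\gamma(t)$ is a difference quotient of $\Phi(t,\cdot)$ and is locally bounded. Hence
\begin{equation}\label{eq:compare}
\big(\bar H(t)-H(t)\big)\exp\Big(-\int_{1/2}^t\gamma\Big)\quad\text{is nondecreasing.}
\end{equation}

By \eqref{eq:ode} and \eqref{eq:Kbound}, every solution satisfies, almost everywhere,
\[
\Big(\frac{H^+}{t^2}\Big)'=\one\{H>0\}\frac K{t^2}\ge-\frac1t,\qquad
\Big(\frac{H^-}{(1-t)^2}\Big)'=-\one\{H<0\}\frac K{(1-t)^2}\le\frac1{1-t}.
\]
Integrate the first over $[t,1/2]$ and the second over $[1/2,t]$. With $C=4|H(1/2)|$, this gives $H^+(t)\le t^2(C-\log t)$ for $t\le1/2$ and $H^-(t)\le(1-t)^2(C-\log(1-t))$ for $t\ge1/2$. Thus every solution has
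\begin{equation}\label{eq:ends}
\lim_{t\downarrow0}\frac{H^+(t)}t=0,\qquad\lim_{t\uparrow1}\frac{H^-(t)}{1-t}=0 .
\end{equation}

\medskip\noindent\textbf{(iii) Necessity in (a).}
Let $Z$ be globally calibrated with profile $S$. Then $Z\in[0,1]$. Put $e=F^Z-F^S$. Jensen's inequality, conditional on $(Y,G)$, gives $e_y\ge0$. Also $e_y(0)=0$ and $e_y(1)=\E[\one\{Y=y\}(S-Z)]=0$. By \eqref{eq:LF} and calibration, $\mathcal Le=K$, which is \eqref{eq:threshold}.

Let $\bar H=te_0-(1-t)e_1$. It is continuous and vanishes at $0$ and $1$. On $(0,1)$ we have $\bar H^+\le te_0$ and $\bar H^-\le(1-t)e_1$, so \eqref{eq:threshold} gives $\bar H'\ge K+\Phi(t,\bar H)$. Let $H$ be the solution with $H(1/2)=\bar H(1/2)$. By \eqref{eq:compare}, $H\ge\bar H$ on $(0,1/2]$ and $H\le\bar H$ on $[1/2,1)$. Hence $H^-(0+)=H^+(1-)=0$. With \eqref{eq:ends}, this yields $H(0+)=H(1-)=0$.

\medskip\noindent\textbf{(iv) Sufficiency in (a).}
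Let $H$ be a solution with $H(0+)=H(1-)=0$. Define $e_0=H^+/t$ and $e_1=H^-/(1-t)$ on $(0,1)$, and set both to zero elsewhere. They are continuous on $\R$ by \eqref{eq:ends} and the boundary conditions. Put $u=F^S+e$. On $(0,1)$ we have $te_0-(1-t)e_1=H$, so \eqref{eq:ode} says that $\mathcal Le=K$, and \eqref{eq:LF} gives $\mathcal Lu=0$. Outside $[0,1]$ we have $\mathcal Lu=-K=0$.

We claim that $u_0$ is convex on $\R$. On the open set $\{e_0>0\}\subseteq(0,1)$ we have $u_1=F_1^S$, so \eqref{eq:Lprime} gives
\[
u_0''=\frac{1-t}{t}\,(F_1^S)''\ge0 .
\]
Thus $u_0$ is convex near each point of this set. At any other point, $u_0$ equals the convex function $F_0^S$, which lies below $u_0$ everywhere. In both cases some line touches $u_0$ at the point and lies below $u_0$ nearby.

A continuous function with this property is convex. Otherwise it exceeds one of its chords. Take the leftmost point at which the excess over the chord is largest, which is an interior point. The local supporting line of the excess must be horizontal there, so the excess is constant nearby. This contradicts the choice of the point and proves the claim. The same argument, using $\{e_1>0\}$, shows that $u_1$ is convex.

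Let $\nu_y=u_y''$. Since $u_y$ vanishes on $(-\infty,0]$ and is affine on $[1,\infty)$, $\nu_y$ is a finite measure on $[0,1]$ and $u_y(t)=\int(t-z)^+\nu_y(dz)$. Let $\mu_y=\Pp(Y=y,S\in\cdot\,)$. As $u_y=F_y^S$ on $[1,\infty)$, the measures $\mu_y$ and $\nu_y$ have the same mass and first moment. As $u_y\ge F^S_y$, Strassen's theorem provides a mean-preserving kernel $Q_y$ with $\mu_yQ_y=\nu_y$.

Given $(Y,G)$, draw $Z$ from $Q_Y(S,\cdot)$. Then $\E[Z|Y,G]=S$ and $\Pp(Y=y,Z\in\cdot\,)=\nu_y$. Being convex, $u_0$ and $u_1$ are locally Lipschitz on all of $\R$, and $\mathcal Lu=0$ almost everywhere. By \eqref{eq:Lprime}, $t\,\nu_0(dt)=(1-t)\,\nu_1(dt)$ on $\R$. Equivalently $\nu_1(dt)=t\,(\nu_0+\nu_1)(dt)$, which says that $\E[Y|Z]=Z$.

\medskip\noindent\textbf{(v) Part (b).}
Here $K=0$ outside $[a,b)$. If $H(b)\le0$, then $H=0$ on $(0,a]$ and $H(t)=H(b)(1-t)^2/(1-b)^2$ on $[b,1)$. So $S$ is attainable by (a).

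Conversely, let $Z$ attain $S$. The function $\bar H$ of step (iii) can be written as
\[
\bar H(t)=\E\big[(t-Y)\big((t-Z)^+-(t-S)^+\big)\big].
\]
Calibration gives $\bar H(a)=\E[(a-Z)(a-Z)^+]\ge0$. Next, $(b-Z)^+-(b-S)^+=(S-Z)+(Z-b)^+$ and $\E[(b-Y)(S-Z)]=0$. Calibration therefore gives $\bar H(b)=\E[(b-Z)(Z-b)^+]\le0$. Since $\bar H(a)\ge H(a)$, \eqref{eq:compare} yields $H(b)\le\bar H(b)\le0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:closed}]
Let $a,b,H,h$ be as in Section \ref{sec:finite}, and put
\[
A(x,x')=\int_x^{x'}\frac{K(t)}{t^2}\,dt,\qquad B(x,x')=\int_x^{x'}\frac{K(t)}{(1-t)^2}\,dt .
\]
Write $R=(Y-S)(\tau-S)$. Use $K(t)=\E[(Y-S)\one\{S\le t\}]$ below $\tau$ and $K(t)=-\E[(Y-S)\one\{S>t\}]$ above $\tau$. Fubini's theorem gives
\begin{align*}
\tau^2A(0,\tau)&=\E\big[R\tfrac{\tau}{S};\,S<\tau\big], &
(1-\tau)^2B(0,\tau)&=\E\big[R\tfrac{1-\tau}{1-S};\,S<\tau\big],\\
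\tau^2A(\tau,1)&=\E\big[R\tfrac{\tau}{S};\,S>\tau\big], &
(1-\tau)^2B(\tau,1)&=\E\big[R\tfrac{1-\tau}{1-S};\,S>\tau\big].
\end{align*}
So the left side of \eqref{eq:max} is $\tau^2A(0,\tau)+(1-\tau)^2B(\tau,1)$, and the left side of \eqref{eq:min} is $(1-\tau)^2B(0,\tau)+\tau^2A(\tau,1)$.

\medskip\noindent\textbf{(i) Necessity.}
Let $S$ be attainable, with any number of groups. Then $H=0$ on $(0,a]$ and $H\le0$ on $[b,1)$. The formula for $\Phi$ gives $(H/t^2)'\ge K/t^2$ and $(H/(1-t)^2)'\ge K/(1-t)^2$. Integrating over $[\min\{a,\tau\},\tau]$ and over $[\tau,\max\{b,\tau\}]$, we obtain
\begin{align*}
H(\tau)&\ge\max\{\tau^2A(0,\tau),\,(1-\tau)^2B(0,\tau)\},\\
-H(\tau)&\ge\max\{\tau^2A(\tau,1),\,(1-\tau)^2B(\tau,1)\}.
\end{align*}
Adding these proves \eqref{eq:max} and \eqref{eq:min}. At $\tau=b$, \eqref{eq:max} says that $A(0,b)=\E[Y/S]-1$ is nonpositive.

\medskip\noindent\textbf{(ii) Sufficiency in (a).}
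Suppose $S$ is not attainable, so that $h(b)>0$. Since $S$ takes at most four values, $[a,b]$ splits into at most three intervals on which $K$ is constant and $h$ is monotone. Let $\sigma$ be the last zero of $h$ in $[a,b]$. We apply \eqref{eq:h} in three cases.

If $h\ge0$ on $[a,\sigma]$, then $A(0,b)=h(b)>0$, and \eqref{eq:max} fails at $\tau=b$.

If $h\le0$ on $[a,\sigma]$, then $B(0,\sigma)=0$ and $A(\sigma,1)=h(b)>0$, and \eqref{eq:min} fails at $\tau=\sigma$.

Otherwise $h$ takes both signs on $[a,\sigma]$. No negative value can precede a positive one there, since $h$ would then fall, rise, fall and rise again on $[a,b]$. So $h$ rises, falls and rises, and $K$ has signs $+,-,+$ on the three intervals. The point $\sigma$ lies in the third, and $h$ has a zero $\rho$ in the second. We have $h\ge0$ on $[a,\rho]$ and $h\le0$ on $[\rho,\sigma]$. Thus $A(0,\rho)=B(\rho,\sigma)=0$, while $B(\sigma,1)>0$. Hence \eqref{eq:max} fails at $\tau=\rho$.

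\medskip\noindent\textbf{(iii) Sufficiency in (b).}
Let $s_0$ be the common average of the negative cells. For $t<s_0$ we have $K(t)=\E[Y(1-S);S\le t]\ge0$, and for $t\ge s_0$ we have $K(t)=-\E[Y(1-S);S>t]\le0$. So $h$ is first nondecreasing and then nonincreasing. If $h(b)>0$, then $h\ge0$ throughout, and $\E[Y/S]-1=A(0,b)=h(b)>0$.
\end{proof}

The next two lemmas prepare for non-binary outcomes. We prove Proposition \ref{prop:dichotomy} before Proposition \ref{prop:slope}, which uses it.

\begin{lemma}\label{lem:monotone}
Let $f$ be Borel, and let $Y_1,Y_2$ be independent copies of $Y$. If $(Y_1-Y_2)(f(Y_1)-f(Y_2))\ge0$ almost surely, then $f$ is nondecreasing on a Borel set that contains $Y$ with probability one. If the inequality is almost surely strict on $\{Y_1\ne Y_2\}$, the set can be chosen so that $f$ is strictly increasing on it.
\end{lemma}

\begin{proof}
Null sets and essential bounds refer to the law of $Y$. Fix a rational $t$. If one of $(-\infty,t]$ and $(t,\infty)$ is null, discard it. Otherwise, by independence, the essential supremum of $f$ on the first half-line is at most its essential infimum on the second. Discard the null sets on which $f$ violates these two bounds. Do this for every rational $t$. Any two remaining points are separated by a rational, so $f$ is nondecreasing on what remains.

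Within this set, the level sets of $f$ with more than one point span disjoint nondegenerate intervals, so there are countably many. Under the strict hypothesis, the law of $Y$ restricted to any one of them is zero or a single atom. Discard all their points except those atoms.
\end{proof}

\begin{lemma}\label{lem:pool}
Let $Y$ have support $y_1<\dots<y_n$, and let $G$ take finitely many values. Suppose there are numbers $c_1,\dots,c_n$ such that the sums $T_g(j)=\sum_{i\le j}c_i\pi_g(y_i)$ are nonnegative and not all zero, with $T_g(n)=0$ for every $g$. Then there is a perfectly fair score with values in $[y_1,y_n]$ that is not an oracle.
\end{lemma}

\begin{proof}
Consider a group $g$ and two consecutive outcomes $y_i<y_l$ among those that occur in $g$. Take mass $2\varepsilon T_g(i)/(y_l-y_i)$ from each of the cells $(y_i,g)$ and $(y_l,g)$, and give this pool the score $(y_i+y_l)/2$. Do this for all such pairs, with the largest $\varepsilon>0$ for which every cell has enough mass. Give everyone else $Z=Y$.

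Each pool lies in one group and has mean outcome equal to its score, so $\E[Y|Z,G]=Z$. The sum $T_g$ changes only at outcomes that occur in $g$. It is zero before the first of them and from the last one on. In particular some pool has positive mass, so $Z$ is not an oracle. Moreover, for each nonempty cell,
\[
\E[Z-Y;\,Y=y_i,\,G=g]=\varepsilon\big(T_g(i)-T_g(i-1)\big)=\varepsilon c_i\pi_g(y_i).
\]
Hence $\E[Z|Y=y_i,G=g]=y_i+\varepsilon c_i/\Pp(Y=y_i)$, which does not depend on $g$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dichotomy}]
Let $Z$ be globally calibrated, and let $Y'$ be as in Proposition \ref{prop:slope}. We have $\delta_C=\E[(Y-Z)G]$, $\delta_B=\E[Z(G-\pi(Y))]$ and $\E[YG]=\E[Y\pi(Y)]$. Therefore $\delta_B+\delta_C=\E[(Y-Z)\pi(Y)]=\E[\Cov(Y,\pi(Y)|Z)]$. Also $\MSE(Z)=\E[\Var(Y|Z)]$. Writing these conditional moments in terms of the copy $Y'$ gives
\begin{equation}\label{eq:copy}
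\delta_B+\delta_C=\tfrac12\E\big[(Y-Y')^2D(Y,Y')\big],\qquad\MSE(Z)=\tfrac12\E\big[(Y-Y')^2\big].
\end{equation}

\medskip\noindent\textbf{(i) Impossibility.}
Let $\pi$ be essentially strictly monotone. Since $Y'$ has the same law as $Y$, the slope $D(Y,Y')$ has one strict sign almost surely on $\{Y\ne Y'\}$. A perfectly fair score has $\delta_B+\delta_C=0$. By \eqref{eq:copy}, $Y=Y'$ almost surely, and $\MSE(Z)=0$.

\medskip\noindent\textbf{(ii) Reduction to four outcomes.}
Suppose $\pi$ is not essentially strictly monotone. Let $W=(Y_1,\dots,Y_4)$ consist of independent copies of $Y$. Call $W$ \emph{irregular} if $\pi$ is not strictly monotone on $\{Y_1,\dots,Y_4\}$. This event has positive probability. Otherwise $D(Y_1,Y_2)\ne0$ almost surely on $\{Y_1\ne Y_2\}$, and
\[
\Pp\big(D(Y_1,Y_2)>0\big)\,\Pp\big(D(Y_3,Y_4)<0\big)=0 .
\]
Lemma \ref{lem:monotone}, applied to $\pi$ or $-\pi$, would then contradict our assumption.

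Generate the environment as follows. Draw $W$, draw $J$ uniformly from $\{1,\dots,4\}$ and independently of $W$, and set $Y=Y_J$. Given $(W,J)$, let $G=1$ with probability $\pi(Y)$. Then $(Y,G)$ has the required law and $G\perp W\mid Y$. Conditional on $W$, the environment has at most four outcomes $y_1<\dots<y_n$, with the same prevalences $\pi_1=\pi$ and $\pi_0=1-\pi$.

\medskip\noindent\textbf{(iii) Construction.}
If $W$ is not irregular, set $Z=Y$. If it is, then at least one of the following occurs for some $j$. We use the first case that occurs, with the smallest such $j$, and set all unspecified $c_i$ to zero.
\begin{itemize}
\item $\pi(y_j)=\pi(y_{j+1})$. Put $(c_j,c_{j+1})=(1,-1)$. Then $T_g(j)=\pi_g(y_j)$, and the other partial sums vanish.
\item $\pi(y_j)$ is strictly above both $\pi(y_{j-1})$ and $\pi(y_{j+1})$, or strictly below both. Let $\alpha=|\pi(y_j)-\pi(y_{j-1})|$ and $\beta=|\pi(y_j)-\pi(y_{j+1})|$, and put
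\[
(c_{j-1},c_j,c_{j+1})=(\beta,\ \alpha-\beta,\ -\alpha).
\]
Then $\sum_ic_i=\sum_ic_i\pi(y_i)=0$. Hence $T_g(j-1)=\beta\pi_g(y_{j-1})$ and $T_g(j)=\alpha\pi_g(y_{j+1})$, and the other partial sums vanish.
\end{itemize}
In both cases, draw $Z$ by applying Lemma \ref{lem:pool} to the conditional environment. The scores and masses in that lemma are Borel functions of $W$. Since $|Z|\le\max_i|Y_i|$, the result is square-integrable. It has $\MSE(Z)>0$ because $W$ is irregular with positive probability.

By construction, $\E[Y|Z,G,W]=Z$ and $\E[Z|Y,G,W]=m(Y,W)$ for some function $m$. The first equation gives $\E[Y|Z,G]=Z$. The second, together with $G\perp W\mid Y$, gives $\E[Z|Y,G]=\E[m(Y,W)|Y]$. So $Z$ is perfectly fair.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slope}]
Equation \eqref{eq:slope} follows from \eqref{eq:copy}. If $\lambda_-$ is finite, apply Lemma \ref{lem:monotone} to $f(y)=\pi(y)-\lambda_-y$. It shows that $D(y,y')\ge\lambda_-$ for \emph{all} distinct $y,y'$ in a set that contains both $Y$ and $Y'$ almost surely. Hence $\delta_B+\delta_C\ge\lambda_-\MSE(Z)$. In the same way, $\delta_B+\delta_C\le\lambda_+\MSE(Z)$. It follows that
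\[
U(Z)\ge|\delta_B+\delta_C|\ge\max\{\lambda_-,-\lambda_+,0\}\MSE(Z).
\]

For sharpness, fix a real number $x>\lambda_-$. Generate $(Y,G)$ as in step (ii) of the previous proof, but from a pair $W=(Y_1,Y_2)$. The event $\Lambda=\{Y_1\ne Y_2,\ D(Y_1,Y_2)<x\}$ has positive probability. Set $Z=(Y_1+Y_2)/2$ on $\Lambda$, and $Z=Y$ otherwise. Then $\E[Y|Z,W]=Z$, so $Z$ is globally calibrated. Also $G\perp Z\mid Y$, so $\Cov(Z,G|Y)=0$. Direct calculation gives
\begin{align*}
\MSE(Z)&=\tfrac14\E\big[(Y_1-Y_2)^2\one_\Lambda\big]>0,\\
\E[(Y-Z)G\,|\,Z,W]&=\tfrac14(Y_1-Y_2)^2D(Y_1,Y_2)\one_\Lambda .
\end{align*}
Thus $\delta_B+\delta_C\le x\MSE(Z)$. If $\lambda_-\ge0$, the last display shows that $\Cov(Y,G|Z)\ge0$, so $U(Z)=\delta_C\le x\MSE(Z)$ as well. Letting $x\downarrow\lambda_-$ proves the first equality, and the third when $\lambda_-\ge0$. Exchanging the groups proves the second, and the third when $\lambda_+\le0$.

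Finally, if $\lambda_-<0<\lambda_+$, then $\pi$ is not essentially strictly monotone. Proposition \ref{prop:dichotomy} gives a globally calibrated score with $U(Z)=0$ that is not an oracle.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:many}]
Suppose strictly increasing functions satisfy \eqref{eq:cert}, so that $\E[\varphi_G(Y)|Y]=0$. Let $Z$ be perfectly fair. By balance, $\E[Y-Z|Y,G]$ depends only on $Y$, so $\E[(Y-Z)\varphi_G(Y)]=0$. By calibration within groups, this expectation equals $\E[\Cov(Y,\varphi_G(Y)|Z,G)]$. The covariance of a variable with a strictly increasing function of itself is positive unless the variable is constant. So $Y$ is constant given $(Z,G)$, and $Y=\E[Y|Z,G]=Z$.

Conversely, suppose no such functions exist, and let $y_1<\dots<y_n$ be the outcomes. As $\varphi$ ranges over all solutions of \eqref{eq:cert}, monotone or not, the vectors of increments $(\varphi_g(y_{j+1})-\varphi_g(y_j))_{g,\,j<n}$ form a linear subspace. It contains no vector with all coordinates positive. By Stiemke's lemma, it is orthogonal to a nonzero vector with coordinates $T_g(j)\ge0$. Put $T_g(0)=T_g(n)=0$. Summation by parts shows that the linear functional
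\[
\varphi\mapsto\sum_{g}\sum_{i=1}^n\big(T_g(i)-T_g(i-1)\big)\varphi_g(y_i)
\]
vanishes whenever the $n$ functionals $\sum_g\pi_g(y_i)\varphi_g(y_i)$ do. It is therefore a linear combination of them. That is, $T_g(i)-T_g(i-1)=c_i\pi_g(y_i)$ for some $c_1,\dots,c_n$. Lemma \ref{lem:pool} now gives a perfectly fair score that is not an oracle.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:classifier}]
A variable with mean $p$ and values in $\{z_0,z_1\}$, where $z_0\le z_1$, has variance $(p-z_0)(z_1-p)$. If $Z=Z_{\widehat Y}$ has these values and has profile $S$, then $\E[S]=p$ and $z_0\le a\le p\le b\le z_1$. By calibration,
\[
\Cov(Y,S)=\Cov(Y,Z)=\Var(Z)\ge(p-a)(b-p).
\]

Conversely, assume the two conditions. Since $\Cov(Y,S)=\E[YS]-p^2\le p(1-p)$, continuity gives $z_0\in[0,a]$ and $z_1\in[b,1]$ with $(p-z_0)(z_1-p)=\Cov(Y,S)$. If $z_0=z_1$, then $S=p$ and a constant classifier works. Otherwise let
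\[
\Pp(\widehat Y=1|Y,G)=\frac{S-z_0}{z_1-z_0},\qquad Z=z_0+(z_1-z_0)\widehat Y .
\]
Then $Z$ has profile $S$, $\E[Y-Z]=0$, and $\Cov(Y-Z,Z)=\Cov(Y,S)-\Var(Z)=0$. Every function of $\widehat Y$ is affine in $Z$, so $\E[Y|\widehat Y]=Z$. Hence $Z=Z_{\widehat Y}$.
\end{proof}

\end{document}
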